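# Separation is not Essential: A Sharp Sample Threshold for Bad VAE Local Minima in Sparse Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) whose decoder reweights a fixed $d\times\kappa$ dictionary is known to have no bad local minima when the nonzero rows of the generating coefficients have widely separated norms. We determine how many samples make this assumption unnecessary. For every dictionary in general position, arbitrary row scales, and independent random coefficients on up to $(1-o(1))d$ rows, slightly more than
$$n_*=2\log\tbinom{\kappa}{d}\big/\log d$$
samples suffice. With high probability, once the decoder variance is small, every second-order stationary point is a global minimum with exactly the correct active dimensions. The constant 2 is optimal: when $\kappa$ and the sparsity are proportional to $d$, some dictionaries have bad local minima with high probability below this threshold. In that regime $n_*=\Theta(d/\log d)$, so the guarantee covers data whose rank is a vanishing fraction of the sparsity. We also give a deterministic criterion that contains the earlier separation theorem, with explicit constants and stronger conclusions.

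## 1. Introduction

The VAE (Kingma & Welling, 2014; Rezende et al., 2014) fits a latent variable model by minimizing an upper bound on the negative log-likelihood. Superfluous latent dimensions can revert to the prior during training, so the model can also reveal low-dimensional structure. Whether it does so depends on the local minima of a nonconvex energy.

Wipf (2023) studies this question for data $X=\Phi U_0\in\mathbb R^{d\times n}$, where $\Phi\in\mathbb R^{d\times\kappa}$ is known and $U_0$ has $r<d$ nonzero rows. The prior is $\mathcal N(0,I)$, the decoder is $\mathcal N(\Phi\,\mathrm{diag}[w_x]z,\gamma I)$, and the encoder is $q(z|x)=\mathcal N(W_zx,SS^\top)$ with $S$ invertible. Up to constants, the energy is
$$\mathcal L=\sum_{i=1}^n\Big(\tfrac1\gamma\mathbb E_{q(z|x_{:i})}\|x_{:i}-\Phi\,\mathrm{diag}[w_x]z\|^2+d\log\gamma+\mathrm{tr}[SS^\top]-\log|SS^\top|+\|W_zx_{:i}\|^2\Big).\tag{1}$$
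Theorem 4.1 of that paper states that every local minimum recovers $U_0$ as $\gamma\to0$, provided the ordered row norms of $U_0$ decay fast enough. The required rate is unspecified, and the theorem gives no benefit from having more samples.

We show that a modest number of samples can replace this decay. Our contributions are as follows:

- We give a deterministic criterion that contains Wipf's theorem and makes its constants explicit. The conclusion extends to second-order stationary points, positive $\gamma$, and small noise (Section 4.1).
- As our main result, we remove all assumptions on the row scales for random coefficients when $n\ge(1+\epsilon)n_*$ (Section 4.2).
- We prove that this guarantee fails for $n\le(1-\epsilon)n_*$ in the proportional regime (Section 4.3).

## 2. Related Work

**VAE Local Minima:** With an unconstrained affine decoder, VAE minima reproduce probabilistic PCA (Lucas et al., 2019). The closest work to ours is Wipf (2023), from which we take the model and its reduction to a marginal likelihood. Lu et al. (2025) prove uniqueness of the minimum for a modified VAE in a simplified setting.

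**Sparse Bayesian Learning:** The reduced objective is that of multiple-response sparse Bayesian learning. Bad minima have been excluded for separated coefficients with $n=1$ (Wipf et al., 2011), for orthogonal rows (Wipf & Rao, 2007), and for well-conditioned rows (Wipf et al., 2015). The last two conditions require $n\ge r$, where subspace methods already solve the recovery problem (Davies & Eldar, 2012). From this line of work we borrow the device of testing stationarity in two directions, by rescaling the weights and by adding true atoms.

**Random Data:** Khanna & Murthy (2022) prove support recovery for Gaussian sources at the global optimum of a constrained likelihood. Xiao & Slock (2026) study stationary points in a large-system limit for a single measurement vector. For general linear covariance models, Zwiernik et al. (2017) show that the truth and the global optimum lie in a region of convexity when $n$ is a large enough multiple of $d$. These results do not give a sample threshold for the absence of bad minima.

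**Techniques:** Cauchy–Binet expansions are classical in weighted least squares (Ben-Tal & Teboulle, 1990). Our upper bound also uses spectral sparsification (Batson et al., 2012) and restricted invertibility (Spielman & Srivastava, 2012). The lower bound adapts the second moment method for balancing Gaussian vectors (Costello, 2009; Turner et al., 2020).

## 3. Optimal Sparse Representations and Benign Energies

Throughout, $1\le r<d\le\kappa$ and $\Phi$ has *full spark*, meaning that any $d$ of its columns $\phi_i$ are independent. This holds almost surely under the dictionary assumption of Wipf (2023). Let $\Omega$ index the $r$ nonzero rows of $U_0$. Matrix norms without a subscript are spectral norms.

For fixed $\gamma$, a *second-order stationary point* of (1) has zero gradient and positive semidefinite Hessian in $(w_x,W_z,S)$. Every local minimum is such a point.

**Definition 3.1.** The pair $(\Phi,U_0)$ is *benign* if there is $\gamma_0>0$ such that the following hold for all $0<\gamma<\gamma_0$ and all $X=\Phi U_0+E$ with $\|E\|^2\le n\gamma/4$:

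(i) Every second-order stationary point of (1) is a global minimum. Such points exist, and they share the same $w_x$ up to signs.

(ii) At these points the support of $w_x$ is exactly $\Omega$, and the encoder means vanish outside $\Omega$.

(iii) The estimate $\mathrm{diag}[w_x]W_zX$ tends to $U_0$ as $\gamma\to0$, uniformly in $E$. In particular, the reconstruction error tends to zero.

(iv) $U_0$ is the unique solution of $\Phi U=\Phi U_0$ with the fewest nonzero rows.

Taking $E=0$ and $\gamma\to0$ gives the four conclusions of Wipf's theorem.

## 4. New Guarantees Without Separation

Factor the nonzero rows of $U_0$ as $DZ$, with $D$ positive diagonal and $Z\in\mathbb R^{r\times n}$. Set
$$\Psi=\Phi_\Omega D,\qquad P=\tfrac1nZZ^\top .$$
Proofs appear in the appendices.

### 4.1. A Deterministic Criterion

For each set $T$ of $d-1$ columns, define a normal $v_T$ to their span by $v_T^\top y=\det[\Phi_T\ y]$. The vector $a_T=\Psi^\top v_T$ is nonzero exactly when $T\not\supseteq\Omega$. Define
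$$\mu=\min_{T\not\supseteq\Omega}\frac{a_T^\top Pa_T}{\|a_T\|^2}.$$
A small $\mu$ means that the sources nearly cancel along the normal of some hyperplane spanned by the dictionary.

**Theorem 4.1.** *If $d\mu>\mathrm{tr}\,P$ for some factorization $DZ$, then $(\Phi,U_0)$ is benign.*

**Corollary 4.2.** *Let $\chi=\max_T\max_{i,j\notin T}|v_T^\top\phi_i|/|v_T^\top\phi_j|$. The pair $(\Phi,U_0)$ is benign in each of the following cases:*

*(a) The ordered nonzero row norms of $U_0$ satisfy $\pi_{j+1}\le\nu\pi_j$, where $\nu=(d-r)/(4d\chi)$.*

*(b) For some factorization, $P$ has condition number less than $d/r$.*

Part (a) gives Wipf's theorem with all its constants equal to $1/(4d\chi)$. Part (b) shows that guarantees of the known full-rank type follow from the same criterion.

### 4.2. Replacing Separation with Samples

**Theorem 4.3.** *For all $\epsilon,K>0$ there is $d_0$ such that the following holds for $d\ge d_0$. Suppose that*
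$$\kappa\ge(1+\epsilon)d,\qquad r\le d-\frac d{\log d},\qquad n\ge(1+\epsilon)\,\frac{2\log\binom\kappa d}{\log d}.$$
*Fix any full-spark $\Phi$, any support $\Omega$ of size $r$, and any positive diagonal $D$. Let $Z$ have independent entries of mean zero and variance one, with sub-Gaussian norms and densities bounded by $K$. Then $(\Phi,U_0)$ is benign with probability at least $1-4e^{-n}$.*

**Interpretation of Theorem 4.3:** Neither the sample size nor the probability depends on the row scales or on correlations among the atoms. The scales may all be equal, and the dictionary may be arbitrarily coherent. For $\kappa=2d$ the threshold is asymptotic to $4d/\log_2d$. If, say, $r=0.99d$, the data then span a vanishing fraction of the dimensions of the signal subspace, so no full-rank guarantee applies.

### 4.3. Optimality of the Threshold

**Theorem 4.4.** *Fix rationals $\alpha>1$ and $\beta\in(0,1)$, and let $\epsilon\in(0,1)$. For $d$ in an infinite arithmetic progression, there are full-spark dictionaries with $\kappa=\alpha(d-1)$ and supports of size $r=\beta(d-1)$ with the following property.*

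*Let $1\le n\le(1-\epsilon)n_*$, let $D=I$, let $Z$ be standard Gaussian, and let $X=\Phi U_0$. With probability tending to one as $d\to\infty$, uniformly in $n$, the energy (1) has for every sufficiently small $\gamma$ a local minimum with at least $d$ nonzero decoder weights. Its excess over the global minimum tends to infinity as $\gamma\to0$.*

Thus $n_*$ is, to leading order, the exact sample size at which the guarantee holds for every dictionary of these proportions.

### 4.4. Additional Perspectives

**Origin of the Threshold:** The following count is only motivation for the proofs. The dictionary spans about $\binom\kappa d$ hyperplanes. A hyperplane can trap the VAE when the data variance along its normal falls to about $1/d$ of its expectation, an event of probability roughly $d^{-n/2}$. These quantities balance at $n=n_*$. The main difficulty in Theorem 4.3 is to show that the continuum of possible decoder weights costs no more, to leading order, than this finite count.

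**Scope:** Theorems 4.3 and 4.4 are asymptotic, and our $d_0$ is large. The value $\gamma_0$ depends on the instance, and we make no claim about running time. Theorem 4.4 concerns worst-case dictionaries; a particular dictionary may need fewer samples.

## 5. Conclusion

Separated row norms remove bad VAE minima because they prevent cancellation among the sources. Independent samples have the same effect at arbitrary scales. In the proportional regime, $(2+o(1))\log\binom\kappa d/\log d$ samples are sufficient for every dictionary and necessary for some.

## A. A Reduction Shared by the Proofs

### A.1. Eliminating the Encoder

Write $w=w_x^2$ entrywise, $W=\mathrm{diag}[w]$, $B=\Phi\,\mathrm{diag}[w_x]$, and $\Sigma=\gamma I+\Phi W\Phi^\top$. The encoder gradients of (1) vanish exactly when
$$SS^\top=(I+B^\top B/\gamma)^{-1},\qquad W_zX=B^\top\Sigma^{-1}X.\tag{2}$$
As in Wipf (2023, Appendix C.1), these encoders are globally optimal given $w_x$. They yield $\mathcal L=n(F_\gamma(w)+\kappa)$, where
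$$F_\gamma(w)=\log|\Sigma|+\tfrac1n\mathrm{tr}[X^\top\Sigma^{-1}X].$$
In particular, every local minimum of $F_\gamma$ on $w\ge0$ lifts to a local minimum of (1).

The partial derivatives of $F_\gamma$ are
$$g_i=s_i-\tfrac1n\|X^\top\Sigma^{-1}\phi_i\|^2,\qquad s_i=\phi_i^\top\Sigma^{-1}\phi_i .$$
Note that $w_is_i\le1$. Call $w\ge0$ *critical* if $g_i\ge0$ and $w_ig_i=0$ for all $i$.

Every second-order stationary point of (1) gives a critical $w$. To see this, move $w_x$ to $w_x+ue_i$, holding fixed both $W_z-B^\top\Sigma^{-1}$ and the orthogonal matrix $(I+B^\top B/\gamma)^{1/2}S$. This smooth curve preserves (2). The first derivative of $\mathcal L$ along it is $2nw_{x,i}g_i$, which must vanish. If $w_{x,i}=0$, the second derivative is $2ng_i$, which must be nonnegative.

### A.2. Handling the Decoder

Whenever $\Sigma\succ0$, put $A=\Psi^\top\Sigma^{-1}\Psi$. The Cauchy–Schwarz inequality gives
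$$(\mathrm{tr}[AP])^2\le\mathrm{tr}[APA]\,\mathrm{tr}\,P.\tag{3}$$
If $\Phi W\Phi^\top\succ0$, expand $|\Phi W\Phi^\top+uyy^\top|$ by Cauchy–Binet and compare coefficients of $u$. This gives
$$(\Phi W\Phi^\top)^{-1}=\sum_{|T|=d-1}c_Tv_Tv_T^\top,\qquad c_T=\frac{\prod_{i\in T}w_i}{|\Phi W\Phi^\top|}\ge0.\tag{4}$$
The identity does not require full spark. It implies that
$$\mathrm{tr}[AP]\ge\mu\,\mathrm{tr}A\qquad\text{when }\gamma=0.\tag{5}$$

A *dense critical point* is a critical point for $\gamma=0$ and $E=0$ with $\Phi W\Phi^\top\succ0$. At such a point, the relations $\sum_iw_ig_i=0$ and $\sum_{i\in\Omega}D_{ii}^2g_i\ge0$ read
$$\mathrm{tr}[AP]=d,\qquad \mathrm{tr}[APA]\le\mathrm{tr}A.\tag{6}$$
Combining (3) and (6),
$$\mathrm{tr}A\ge d^2/\mathrm{tr}\,P.\tag{7}$$

**Lemma A.1.** *If $\mu>0$ and there is no dense critical point, then $(\Phi,U_0)$ is benign.*

**Proof:** Let $X_0=\Phi U_0$. Consider any sequence of critical points $w$ with $\gamma\to0$ and admissible noise $E$. Constants in this proof may depend on $\Phi,D,Z$.

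*Step 1: boundedness.* Apply (4) to the dictionary $[\Phi\ I]$ with weights $(w,\gamma,\dots,\gamma)$. There are finitely many normals, and $|v_T^\top\phi_i|\,\|v_T\|\le C(v_T^\top\phi_i)^2$ for each of them. Hence
$$\|\Sigma^{-1}\phi_i\|\le Cs_i.\tag{8}$$
If $w_i>0$, then $g_i=0$ and (8) give $s_i\le C's_i^2$, so $w_i\le1/s_i\le C'$. Thus $w$ is bounded.

Since $\Sigma\succeq\gamma I$, the noise satisfies
$$\|E^\top\Sigma^{-1}\phi_i\|/\sqrt n\le\sqrt{s_i}/2.\tag{9}$$
So $g_i\ge0$ implies $\frac1n\|X_0^\top\Sigma^{-1}\phi_i\|^2\le\frac94s_i$. Summing over $\Omega$ with weights $D_{ii}^2$ gives $\mathrm{tr}[APA]\le\frac94\mathrm{tr}A$.

The matrix $\Sigma$ lies between two fixed positive multiples of $\Phi(W+\gamma I)\Phi^\top$. Therefore (5) gives $\mathrm{tr}[AP]\ge c\mu\,\mathrm{tr}A$ with $c>0$. By (3), $\mathrm{tr}A$ is bounded. Hence $s_i$ is bounded for $i\in\Omega$, and by (8) so is $\Sigma^{-1}X_0$.

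*Step 2: the limit.* Pass to a subsequence with $w\to w^*$, and let $J$ be the support of $w^*$. If $|J|\ge d$, then $w^*$ is a dense critical point by continuity. So $|J|<d$.

For any $j$, full spark provides $y$ with $y^\top\phi_j=1$ and $y\perp\phi_i$ for $i\in J\setminus\{j\}$. By Cauchy–Schwarz,
$$w_j\le1/s_j\le y^\top\Sigma y\to w_j^* .$$
Thus $1/s_j\to w^*_j$, and Step 1 gives $\Omega\subseteq J$.

By (2), the estimate in Definition 3.1 is $U=W\Phi^\top\Sigma^{-1}X$. Criticality gives $\frac1n\|u_{j:}\|^2=w_j^2s_j$. This tends to $w_j^*$ for every $j$, where for $j\notin J$ we use $w_js_j\le1$. Moreover,
$$X-\Phi U=\gamma\Sigma^{-1}X_0+\gamma\Sigma^{-1}E\to0.$$
The rows of $U$ outside $J$ tend to zero and the columns of $\Phi_J$ are independent, so $U\to U_0$. Consequently $w^*=\widehat w$, where $\widehat w_j=\frac1n\|(U_0)_{j:}\|^2$.

For $j\notin\Omega$ we now have $s_j\to\infty$. By Step 1 and (9),
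$$\|X^\top\Sigma^{-1}\phi_j\|/\sqrt n\le O(1)+\sqrt{s_j}/2 .$$
So eventually $g_j>0$, which forces $w_j=0$.

The sequence was arbitrary. Hence for small $\gamma$ all critical points have support $\Omega$, and $w\to\widehat w$ and $U\to U_0$ uniformly in $E$. Together with (2), this proves (ii) and (iii).

*Step 3: uniqueness.* For $w$ supported on $\Omega$, put $V=W_\Omega+\gamma(\Phi_\Omega^\top\Phi_\Omega)^{-1}$ and $Y=\Phi_\Omega^\dagger X$. Up to terms independent of $w$,
$$F_\gamma=\log|V|+\tfrac1n\mathrm{tr}[Y^\top V^{-1}Y].$$
This expression is smooth near $(w,\gamma,E)=(\widehat w,0,0)$, where its Hessian in $w_\Omega$ is $\mathrm{diag}[\widehat w_\Omega]^{-2}$. For small $\gamma$ it is therefore strictly convex on a fixed ball around $\widehat w_\Omega$, and by Step 2 there is at most one critical point. Since $F_\gamma$ is coercive, a global minimum exists and is that point. This proves (i).

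Finally, suppose $\Phi U'=X_0$, where the row support $J'$ of $U'$ has size less than $d$. If some $i\in\Omega$ lies outside $J'$, extend $J'$ to a set $T$ of size $d-1$ that avoids $i$. Then $v_T^\top X_0=0$, contradicting $\mu>0$. So $\Omega\subseteq J'$, and full spark gives $U'=U_0$. This proves (iv). ∎

## B. Proofs of Theorem 4.1 and Corollary 4.2

The hypothesis of the theorem gives $\mu>0$. At a dense critical point, (5)–(7) would give $d\ge\mu d^2/\mathrm{tr}\,P>d$. So Lemma A.1 applies.

For Corollary 4.2(a), choose $D$ so that every row of $Z$ has norm $\sqrt n$. Then $\mathrm{tr}\,P=r$. Order the rows of $U_0$ by decreasing norm, and let $a_i$ be the first nonzero entry of $a=a_T$. Since $\nu\le1/4$,
$$\sum_{j>i}|a_j|\le\theta|a_i|,\qquad \theta=\frac{\chi\nu}{1-\nu}\le\frac{d-r}{3d}.$$
Hence $a^\top Pa\ge(1-\theta)^2a_i^2$ and $\|a\|^2\le(1+\theta^2)a_i^2$. It follows that $\mu\ge1-2\theta>r/d$.

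For (b), use $\mu\ge\lambda_{\min}(P)$ and $\mathrm{tr}\,P\le r\lambda_{\max}(P)$. ∎

## C. Proof of Theorem 4.3

Let $\mathcal A$ be the set of matrices $A(w)=\Psi^\top(\Phi W\Phi^\top)^{-1}\Psi$ with $w\ge0$ and $\Phi W\Phi^\top\succ0$. This set does not depend on $Z$. We show that with high probability no member satisfies (6). Matrices with a flat spectrum and matrices with a large eigenvalue are treated separately.

Write $\ell=\log d$ and $H=\log\binom\kappa d$. Constants now depend only on $\epsilon$ and $K$, and $d$ is large. Since $H\ge d\log(\kappa/d)$, the hypotheses give
$$H\le\frac{n\ell}{2(1+\epsilon)},\qquad d=O(n\ell),\qquad d\log\kappa\le H+d\ell=O(n\ell^2).\tag{10}$$

### C.1. Tools

In (T1) and (T2), the vectors $b_1,\dots,b_m\in\mathbb R^d$ satisfy $\sum_ib_ib_i^\top=I$.

**(T1)** (Batson et al., 2012, Theorem 3.1.) For each integer $q>1$ there are weights $\omega_i\ge0$, at most $qd$ of them nonzero, with
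$$I\preceq\sum_i\omega_ib_ib_i^\top\preceq\Big(\frac{\sqrt q+1}{\sqrt q-1}\Big)^2I.$$
We apply this to $b_i=\sqrt{w_i}(\Phi W\Phi^\top)^{-1/2}\phi_i$. After inverting and rescaling, it approximates $A(w)$ within the same factor, from above or from below, by some $A(w')$ with at most $qd$ nonzero weights.

**(T2)** (Spielman & Srivastava, 2012, Theorem 2.) For $0<u<1$ there is a set of $\lfloor u^2d\rfloor$ of the $b_i$ whose Gram matrix has least eigenvalue at least $(1-u)^2d/m$.

**(T3)** (Warren, 1968; Goldberg & Jerrum, 1995.) Any $R\ge s$ real polynomials of degree at most $d$ in $s$ variables have at most $(8edR/s)^s$ sign patterns in $\{-,0,+\}^R$.

**(T4)** (Rudelson & Vershynin, 2013.) The Hanson–Wright inequality gives, for fixed symmetric $B$ and $u>0$,
$$\Pr\big(|\mathrm{tr}[BP]-\mathrm{tr}B|>u\big)\le2\exp\big(-cn\min\{u^2/\|B\|_F^2,\ u/\|B\|\}\big).$$

**(T5)** (Vershynin, 2018, Theorem 4.4.5.) With probability at least $1-2e^{-u^2}$, we have $\|Z\|\le C(\sqrt r+\sqrt n+u)$.

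**(T6)** (Rudelson & Vershynin, 2015.) For a fixed unit vector $y$, each of the independent entries of $Z^\top y$ has density at most $\sqrt2K$. Bounding the volume of a ball then gives $\Pr(y^\top Py\le\eta)\le(C\eta)^{n/2}$.

By (T4), (T5) and (10), with probability at least $1-2e^{-n}$,
$$\mathrm{tr}\,P\le d\big(1-\tfrac1{2\ell}\big),\qquad\|P\|=O(\ell).\tag{11}$$

### C.2. Flat Spectra

**Lemma C.1.** *Outside an event of probability at most $e^{-n}$, if (11) holds, then every $A\in\mathcal A$ with $\|A\|\le\ell^{-7}\mathrm{tr}A$ satisfies $\mathrm{tr}[AP]\ge(1-\frac3{8\ell})\,\mathrm{tr}A$.*

**Proof:** Put $\zeta=1/(8\ell)$, $q=\lceil16/\zeta^2\rceil$, and $s=\min\{\kappa,qd\}=O(d\ell^2)$. By (T1), there is $A'=A(w')$ with at most $s$ nonzero weights and $(1-\zeta)A\preceq A'\preceq A$.

Let $\mathcal B$ consist of all matrices $A(w')/\mathrm{tr}A(w')$ that use at most $s$ nonzero weights and have norm at most $2\ell^{-7}$. Then $A'/\mathrm{tr}A'\in\mathcal B$.

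Fix one of the at most $\kappa^s$ choices of $s$ coordinates. By (4), the entries of the corresponding members of $\mathcal B$ are ratios $p_{ij}(w')/p(w')\in[-1,1]$ of polynomials of degree $d-1$, with $p(w')>0$. Apply (T3) to the polynomials $p_{ij}-hd^{-3}p$, for integers $|h|\le d^3$. Their number lies between $s$ and $3d^5$, so they have $d^{O(s)}$ sign patterns. Two matrices with the same pattern differ by at most $d^{-3}$ in each entry.

Therefore $\mathcal B$ has a deterministic $d^{-2}$-net $\mathcal B_0\subseteq\mathcal B$ in spectral norm, with
$$\log|\mathcal B_0|=O(s\log\kappa)=O(n\ell^4).$$

Each $B\in\mathcal B_0$ has $\|B\|_F^2\le\|B\|\le2\ell^{-7}$. By (T4), $\Pr(\mathrm{tr}[BP]<1-\zeta)\le2e^{-c'n\ell^5}$. The union of these events has probability at most $e^{-n}$. Outside it, using $\mathrm{tr}\,P\le d$,
$$\mathrm{tr}[AP]\ge\mathrm{tr}[A'P]\ge(1-\zeta-1/d)\,\mathrm{tr}A'\ge(1-3\zeta)\,\mathrm{tr}A.\qquad∎$$

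### C.3. Large Eigenvalues

The next lemma is deterministic and is the source of the constant 2. It confines the large directions of every $A\in\mathcal A$ to one of roughly $\binom\kappa d$ small subspaces.

**Lemma C.2.** *Let $k$ be an integer with $1\le k\le d/2$. There is a family $\mathcal F$ of at most $\binom\kappa d d^{2k}$ subspaces of $\mathbb R^r$, each of dimension at most $3k$, such that every $A\in\mathcal A$ has some $L\in\mathcal F$ with*
$$y^\top Ay\le144\Big(\frac dk\Big)^4\frac{\mathrm{tr}A}{d}\,\|y\|^2\qquad\text{for all }y\perp L.$$

**Proof:** We first construct $\mathcal F$. For each set $J$ of $d-k$ columns, let
$$\mathcal V_J=\{y\in\mathbb R^r:\Psi y\in\mathrm{span}\,\Phi_J\}.$$
This subspace has codimension at most $k$. There are unique vectors $f_i\in\mathcal V_J$ such that $\Psi y=\sum_{i\in J}\langle f_i,y\rangle\phi_i$ for all $y\in\mathcal V_J$.

Let $\bar f_i=f_i/\|f_i\|$, with $\bar f_i=0$ if $f_i=0$. The matrix $G_J=\sum_{i\in J}\bar f_i\bar f_i^\top$ has trace at most $d$. Let $\mathcal G_J$ be the span of its eigenvectors with eigenvalue above $d/k$, so that $\dim\mathcal G_J\le k$. For each $I\subseteq J$ of size $k$, include in $\mathcal F$ the subspace
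$$L_{J,I}=\mathcal V_J^\perp+\mathcal G_J+\mathrm{span}\{f_i:i\in I\}.$$
The number of these is at most $\binom\kappa{d-k}\binom{d-k}k\le\binom\kappa d d^{2k}$.

Now fix $A\in\mathcal A$. By (T1) with $q=4$, there is $A'=A(w')$ with at most $4d$ nonzero weights and $A\preceq A'\preceq9A$. Apply (T2), with $u^2=1-k/d$, to the nonzero vectors $b_i=\sqrt{w'_i}(\Phi W'\Phi^\top)^{-1/2}\phi_i$. Since $1-u\ge k/(2d)$, we obtain a set $J$ of size $d-k$ whose Gram matrix has spectrum in $[k^2/(16d^2),\,1]$.

For $y\in\mathcal V_J$ we have $y^\top A'y=\|\sum_{i\in J}\langle f_i,y\rangle b_i/\sqrt{w_i'}\|^2$. Setting $h_i=\|f_i\|^2/w'_i$, it follows that
$$\frac{k^2}{16d^2}\sum_{i\in J}h_i\langle\bar f_i,y\rangle^2\le y^\top A'y\le\sum_{i\in J}h_i\langle\bar f_i,y\rangle^2 .$$
Summing the left inequality over an orthonormal basis of $\mathcal V_J$ gives
$$\sum_{i\in J}h_i\le16(d/k)^2\,\mathrm{tr}A'\le144(d/k)^2\,\mathrm{tr}A.$$

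Let $I$ index the $k$ largest $h_i$. Every other $h_i$ is at most $144(d/k)^2\mathrm{tr}A/k$. For $y\perp L_{J,I}$, the right inequality now gives
$$y^\top Ay\le\Big(\max_{i\in J\setminus I}h_i\Big)\,y^\top G_Jy\le144\Big(\frac dk\Big)^2\frac{\mathrm{tr}A}k\cdot\frac dk\,\|y\|^2,$$
where an empty maximum is zero. ∎

**Lemma C.3.** *Outside an event of probability at most $e^{-n}$, if (11) holds, then every $A\in\mathcal A$ with $\|A\|>\ell^{-7}\mathrm{tr}A$ satisfies $\mathrm{tr}[APA]\ge\ell^4(\mathrm{tr}A)^2/(4d)$.*

**Proof:** Take $k=\lceil d/\ell^2\rceil$ in Lemma C.2. For each $L\in\mathcal F$, choose a $d^{-1/2}$-net of its unit sphere with at most $(3\sqrt d)^{3k}$ points. The union $\mathcal N$ of these nets satisfies
$$\log|\mathcal N|\le H+O(k\ell)=H+O(n).$$
By (T6) and (10), the probability that some $y\in\mathcal N$ has $y^\top Py\le\ell^{18}/d$ is at most
$$\exp\Big(\frac{n\ell}{2(1+\epsilon)}+O(n)-\frac n2(\ell-18\log\ell)\Big)\le e^{-n}.$$
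Assume that no such $y$ exists.

Let $v$ be a leading unit eigenvector of $A$, let $L$ be given by Lemma C.2, and let $v_\perp$ be the projection of $v$ onto $L^\perp$. Since $A\succeq\|A\|vv^\top$,
$$\|A\|\,\|v_\perp\|^4\le v_\perp^\top Av_\perp\le144\,\ell^8\,\frac{\mathrm{tr}A}d\,\|v_\perp\|^2 .$$
Hence $\|v_\perp\|^2\le144\ell^{15}/d$, and $v$ is within $O(\ell^{15/2}/\sqrt d)$ of $\mathcal N$. Using $\|P\|=O(\ell)$,
$$\|P^{1/2}v\|\ge\frac{\ell^9-O(\ell^8)}{\sqrt d}\ge\frac{\ell^9}{2\sqrt d}.$$
The claim follows from $\mathrm{tr}[APA]\ge\|A\|^2\,v^\top Pv$. ∎

### C.4. Completing the Proof

With probability at least $1-4e^{-n}$, both (11) and the conclusions of Lemmas C.1 and C.3 hold. Suppose that a dense critical point exists, with matrix $A$. By (7) and (11),
$$\mathrm{tr}A\ge d\big/\big(1-\tfrac1{2\ell}\big).$$
If $\|A\|\le\ell^{-7}\mathrm{tr}A$, Lemma C.1 gives $\mathrm{tr}[AP]>d$. Otherwise, Lemma C.3 gives $\mathrm{tr}[APA]>\mathrm{tr}A$. Either conclusion contradicts (6).

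Finally, $\mu>0$ almost surely, because $Z$ has a density and there are finitely many vectors $a_T$. Lemma A.1 completes the proof. ∎

## D. Proof of Theorem 4.4

We construct a dictionary with $\binom\kappa d^{1-\epsilon'}$ well-conditioned hyperplanes, where $\epsilon'<\epsilon$. We then show that one of them nearly contains the data, and that it traps a local minimum.

### D.1. The Dictionary

Let $h=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)$, so that $\log\binom\kappa d=(h+o(1))d$. Choose a large integer $b$ for which $\alpha b$ and $\beta b$ are integers, and put $p=\alpha b-2$ and $Q=2\binom{p-1}{b-1}$. Since $b^{-1}\log Q\to h$, we may fix $b\ge2$ with $p\ge b$ and
$$4\delta:=b^{-1}\log Q-(1-\epsilon)h>0.$$

Take $\psi_1,\dots,\psi_p\in\mathbb R^b$ with full spark. For each $I\subseteq\{2,\dots,p\}$ of size $b-1$, let $u_I$ be orthogonal to $\{\psi_i\}_{i\in I}$ with $u_I^\top\psi_1=1$. For $I\ne I'$ we have $u_I\ne\pm u_{I'}$. A generic additional vector $\psi_0$ therefore preserves full spark and makes the numbers $|u_I^\top\psi_0|$ distinct. Set $\lambda_I=u_I/(u_I^\top\psi_0)$.

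To each pair $(I,\varsigma)$ with $\varsigma=\pm1$, associate the *letter*
$$\varsigma\,(\lambda_I^\top\psi_1,\dots,\lambda_I^\top\psi_{\beta b})\in\mathbb R^{\beta b}.$$
Their first coordinates show that the $Q$ letters are distinct and nonzero. The set of letters is closed under negation. Constants below may depend on this fixed configuration.

Let $d=Mb+1$, and write $x=(x_1,\dots,x_M;x_0)\in(\mathbb R^b)^M\times\mathbb R$. For each of the $M$ blocks, the dictionary $\Xi$ has the following $\alpha b$ columns, all zero in the other blocks:

- the vectors $\psi_1,\dots,\psi_p$, with last coordinate $0$;
- two copies of $\psi_0$, with last coordinates $+1$ and $-1$.

The support $\Omega$ consists of $\psi_1,\dots,\psi_{\beta b}$ in every block. We work with $X=\Xi U_0$ until Section D.4.

A *word* $c\in\mathbb R^r$ concatenates $M$ letters $(I_m,\varsigma_m)$, so $\|c\|^2=\Theta(d)$. It selects a set $T$ of $d-1$ columns: in block $m$, those indexed by $I_m$ and the copy of $\psi_0$ with sign $\varsigma_m$. The functional
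$$y(x)=\sum_m\varsigma_m\lambda_{I_m}^\top x_m-x_0$$
vanishes on these columns and has magnitude $\Theta(1)$ on every other column. Applied to the data, it gives $y(X)=c^\top Z$.

### D.2. A Hyperplane Close to the Data

Put $\theta=e^{-2\delta d/n}$. Note that $n=O(d/\log d)$.

**Lemma D.1.** *With probability $1-o(1)$, some word satisfies $0<\|Z^\top c\|^2\le\theta n$.*

**Proof:** Almost surely $Z^\top c\ne0$ for every word. Let $\mathcal E_c$ be the event $\|Z^\top c\|^2\le\theta n$, and define
$$N=Q^{-M}\sum_c\frac{\mathbf 1_{\mathcal E_c}}{\Pr\mathcal E_c},\qquad R(c,c')=\frac{\Pr(\mathcal E_c\cap\mathcal E_{c'})}{\Pr\mathcal E_c\,\Pr\mathcal E_{c'}}.$$
Then $\mathbb EN=1$, and $\mathbb EN^2$ is the mean of $R$ over independent uniform words. By Chebyshev's inequality, it suffices to bound this mean by $1+o(1)$.

Let $\varrho$ be the cosine of the angle between $c$ and $c'$. We have
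$$R\le(Cd/\theta)^{n/2},\qquad R\le e^{O(n/d)}(1-\varrho^2)^{-n/2}.\tag{12}$$
For the first bound, use $R\le1/\Pr\mathcal E_c$ and require each coordinate of $Z^\top c$ to lie in $[-\sqrt\theta,\sqrt\theta]$. For the second, bound the joint Gaussian density by its value at zero. Each marginal density on the ball is at least $e^{-\theta n/(2\|c\|^2)}$ times its own value at zero.

Fix a small constant $\tau>0$, and first consider pairs with $1-\varrho^2\le\tau$. Given $c$, each such $c'$ is within $O(\sqrt{\tau M})$ of a segment of the line $\mathbb Rc$ of length $O(\sqrt M)$. These words are therefore covered by $O(\tau^{-1/2})$ balls of radius $O(\sqrt{\tau M})$. Two words in one ball differ in $O(\tau M)$ letters. For small enough $\tau$, the number of such $c'$ is thus at most
$$O(\tau^{-1/2})\sum_{j\le C\tau M}\binom MjQ^j\le e^{\delta d}.$$
By the first bound in (12) and $\frac n2\log d\le(1-\epsilon)hd+o(d)$, these pairs contribute at most
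$$Q^{-M}e^{\delta d}(Cd/\theta)^{n/2}\le e^{-2\delta d+o(d)}.$$

For the remaining pairs, $(1-\varrho^2)^{-n/2}\le e^{n\varrho^2/(2\tau)}$. The inner product $\langle c,c'\rangle$ is a sum of $M$ independent, bounded, symmetric variables. Hoeffding's inequality gives $\Pr(|\varrho|>u)\le2e^{-c_1Mu^2}$ for a constant $c_1>0$. Integrating this tail yields
$$\mathbb Ee^{n\varrho^2/(2\tau)}=1+O(n/M)=1+o(1).\qquad∎$$

### D.3. An Energy Barrier

Fix a word from Lemma D.1. Change coordinates from $x$ to $(\xi,y(x))$, where $\xi_m$ lists the coefficients of $x_m$ in the basis $\{\psi_i\}_{i\in I_m\cup\{0\}}$. This map is invertible and sends the columns in $T$ to the first $d-1$ standard basis vectors.

By full spark, all coefficients of $\psi_1$ in each such basis are nonzero. The empirical second moment of each $\xi$-coordinate is therefore a multiple of $\chi_n^2/n$, with the multiple bounded below by a positive constant. Only $O(d)$ such variables occur across all words, and $\Pr(\chi_n^2/n\le u)\le(eu)^{n/2}$. With probability $1-O(1/d)$, all of them are at least $d^{-4/n}/C$. Also, $\|P\|=O(d/n)$ with probability $1-o(1)$, by (T5).

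Rescale each $\xi$-coordinate to have empirical second moment one. Then rescale the columns, so that those in $T$ are again standard basis vectors and all others have the form $(f_j;1)$. These operations only rescale the weights and add a constant to $F_0$. Writing $\Gamma$ for the empirical second moment matrix of $\xi$, we have
$$\Gamma_{ii}=1,\qquad\|\Gamma\|\le\Lambda,\qquad\|f_j\|\le\Lambda,\qquad\text{where }\Lambda=C\,d^{4/n}\,d/n .$$
Since $d/n\to\infty$ uniformly,
$$\Lambda^3\theta=O\big((d/n)^3e^{-\delta d/n}\big)\to0.\tag{13}$$

Let $\eta\in(0,\theta]$ be the empirical second moment of $y$. Put $\sigma=\sum_{j\notin T}w_j$, and consider the compact set
$$\mathcal K=\big\{w\ge0:\ w_i\in[\tfrac12,2]\text{ for }i\in T,\ \ \sigma/\eta\in[\tfrac12,2]\big\}.$$
On $\mathcal K$ define
$$\bar f=\frac1\sigma\sum_{j\notin T}w_jf_j,\qquad\Delta=\sum_{j\notin T}w_j(f_j-\bar f)(f_j-\bar f)^\top .$$
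Then $\|\bar f\|\le\Lambda$, $\Delta\succeq0$, and $\mathrm{tr}\,\Delta\le2\Lambda^2\theta$. The Schur complement of the last diagonal entry $\sigma$ in $\Sigma$ is $W_T+\Delta\succeq\frac12I$. Hence $\Sigma\succ0$ and, with $(\xi^{(l)},y^{(l)})$ denoting the samples,
$$F_0=\log\sigma+\frac\eta\sigma+\log|W_T+\Delta|+\frac1n\sum_{l=1}^n(\xi^{(l)}-y^{(l)}\bar f)^\top(W_T+\Delta)^{-1}(\xi^{(l)}-y^{(l)}\bar f).$$
Deleting the terms $y^{(l)}\bar f$ changes this by at most $4\Lambda\sqrt{\Lambda\theta}+2\Lambda^2\theta$. Deleting $\Delta$ afterwards changes it by at most $(2+4\Lambda)\,\mathrm{tr}\,\Delta$. By (13), uniformly on $\mathcal K$,
$$F_0=\log\eta+\varphi(\sigma/\eta)+\sum_{i\in T}\varphi(w_i)+o(1),\qquad\varphi(u)=\log u+1/u.$$
The function $\varphi$ is minimized at $1$, and it exceeds $\varphi(1)$ by more than $0.19$ at both $\frac12$ and $2$. So for large $d$,
$$\min_{\mathcal K}F_0<\min_{\partial\mathcal K}F_0,\tag{14}$$
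where $\partial\mathcal K$ is the boundary of $\mathcal K$ relative to the nonnegative orthant.

### D.4. Completing the Proof

Return to the original coordinates. By compactness, both (14) and the positive definiteness of $\Sigma$ on $\mathcal K$ survive small changes of the dictionary and the data.

Choose deterministic full-spark dictionaries $\Phi^{(j)}\to\Xi$, with data $\Phi^{(j)}U_0$. On the event constructed above, both properties hold for all large $j$. For each $d$ there are finitely many admissible $n$. By Fatou's lemma, a single deterministic $j$ therefore works for each of them, at a loss of at most $1/d$ in probability. Take $\Phi=\Phi^{(j)}$.

Since $F_\gamma\to F_0$ uniformly on $\mathcal K$, inequality (14) also holds for $F_\gamma$ when $\gamma$ is small. A minimizer of $F_\gamma$ over $\mathcal K$ is then a local minimum on the orthant, and by Section A.1 it lifts to a local minimum of (1). It has at least $d$ nonzero weights, because $\Phi W\Phi^\top\succ0$ on $\mathcal K$. Its value stays bounded as $\gamma\to0$, whereas
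$$F_\gamma(\widehat w)=(d-r)\log\gamma+O(1)\to-\infty.\qquad∎$$
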